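# Continuous Versus Measurable Recourse in Continuous-Time Convex Stochastic Programming with Brownian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex expected cost is minimized over bounded Itô processes driven by a $d$-dimensional Brownian motion. State, drift and volatility are subject to almost sure convex constraints that depend uniformly continuously on the past of the noise. It is shown that, if the constraints can be met strictly, the infimum is unchanged when all three are required to be continuous functions of the noise path in the uniform norm, feasible on every path. Without strict feasibility, the approximation holds with an arbitrarily small uniform violation. For strictly feasible problems with bounded constraint sets, the values of the $N$-stage programs on a normalized random walk always converge to the right limit if and only if the steps take exactly $d+1$ values. Every other finitely valued normalized walk becomes convergent when quadratic terms are admitted as decisions.

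## 1. INTRODUCTION

Let $\Xi$ be the space of continuous paths $\xi:[0,1]\to R^d$ with $\xi_0=0$, equipped with the uniform norm and Wiener measure $P$. Write $\xi^t$ for the path stopped at $t$, and put
$$\rho((t,\xi),(t',\xi'))=|t-t'|+\|\xi^t-\xi'^{t'}\|.$$
A *recourse function* is a bounded Borel map
$$z=(x,b,\sigma):[0,1]\times\Xi\to R^n\times R^n\times R^{n\times d}$$
which is nonanticipative, $z_t(\xi)=z_t(\xi^t)$, and satisfies for each $t$
$$x_t=x_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,d\xi_s\quad\text{a.s.}\tag{1.1}$$
It is *continuous* if all three components are jointly continuous in $(t,\xi)$. It is *of level $c$* if
$$g(t,\xi,z_t(\xi))\le c,\qquad g_1(\xi,x_1(\xi))\le c\tag{1.2}$$
for almost every $t$ and $\xi$. It is *feasible* if $x_0\in X_0$ and it is of level $0$, and *strictly feasible* if moreover it is of some negative level. We study the infimum $v$, over feasible recourse functions, of
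$$F(z)=E\Big\{\int_0^1 f(t,\xi,z_t)\,dt+f_1(\xi,x_0,x_1)\Big\}.$$

Rockafellar and Wets [10] proved that, in a strictly feasible convex program with finitely many stages and a "laminary" distribution of compact support, continuous recourse is as good as measurable recourse. They identified continuous dynamics with continuous feedback as the one significant class outside their model. Our purpose is to treat that class for Brownian noise, and to determine when it is the limit of their $N$-stage model.

Their argument rests on Lusin's theorem and stagewise continuous selection. It is not available here, because the components of $z$ are tied together by a stochastic integral. For $d\ge2$, even the solution of a linear stochastic differential equation need not depend continuously on $\xi$ [14]. Approximation in probability does not help either, since it violates (1.2) on a set of small positive probability.

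The same difficulty separates our problem from the convergence theory of Kushner and Dupuis [9] and its path-dependent forms in [4, 15]. In particular, Dolinsky, Nutz and Soner [4] use continuous integrands and the $(d+1)$-branch trees of He [6], but impose no almost sure constraint on the integral. Such constraints are the subject of stochastic viability and target theory [2, 12], which characterizes the feasible states of Markov problems by differential inequalities. For a scalar state, constrained superreplication can sometimes be reduced to exact replication [3]. Armstrong and Ionescu [1] superhedge continuous claims along all sufficiently regular paths, using additional traded instruments. We know of no earlier form of the theorems below for vector states with joint, path-dependent constraints.

We make the following assumptions.

(A1) The set $X_0\subset R^n$ is closed and convex. The functions $f,f_1,g,g_1$ are finite and convex in the decision variables, and $g(t,\xi,z)=g(t,\xi^t,z)$.

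(A2) These four functions are continuous, and bounded when the decision variables range over a bounded set.

(A3) When the decision variables range over a bounded set, $g$ and $g_1$ are uniformly continuous, with $\rho$ as the distance on $(t,\xi)$.

**THEOREM 1.** *Assume* (A1)–(A3). *Let $\bar z$ be a recourse function of level $c$ with $|\bar z|\le M$, where $M\ge1$. For every $\epsilon>0$ there is a continuous recourse function $z$, with $x_0=\bar x_0$ and $|z|\le4M$, such that*
$$g(t,\xi,z_t(\xi))\le c+\epsilon,\qquad g_1(\xi,x_1(\xi))\le c+\epsilon\qquad\text{for every }t\text{ and every }\xi,$$
$$E\Big\{|x_1-\bar x_1|+\int_0^1|z_t-\bar z_t|\,dt\Big\}<\epsilon .$$

**COROLLARY.** *If* (A1)–(A3) *hold and a strictly feasible recourse function exists, then $v$ is the infimum of $F$ over the continuous recourse functions which have $x_0\in X_0$ and satisfy the constraints at every time on every path.*

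Thus a strictly feasible convex problem can be solved to any accuracy without using Lévy area or any other discontinuous functional of the noise.

We turn to $N$-stage programs. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent and identically distributed in $R^d$, with mean zero and covariance $I$. Let $\xi^N$ be the polygon through the points $(k/N,\,N^{-1/2}\sum_{j\le k}\zeta_j)$. For a symmetric bilinear map $q:R^d\times R^d\to R^n$, put
$$\psi^{b,\sigma,q}(s,y)=bs+\sigma y+q[y,y]-s\operatorname{tr}q.\tag{1.3}$$
At stage $k<N$ one chooses $(b_k,\sigma_k,q_k)$ as a Borel function of $\zeta_1,\dots,\zeta_k$. The state starts at a chosen $x_0\in X_0$ and obeys
$$x_{k+1}=x_k+\psi^{b_k,\sigma_k,q_k}(1/N,\ \zeta_{k+1}/\sqrt N).\tag{1.4}$$
With $z_k=(x_k,b_k,\sigma_k)$, let $v_N(\epsilon,\Lambda)$ be the infimum of
$$E\Big\{\frac1N\sum_{k<N}f(k/N,\xi^N,z_k)+f_1(\xi^N,x_0,x_N)\Big\}$$
subject to $g(k/N,\xi^N,z_k)\le\epsilon$, $g_1(\xi^N,x_N)\le\epsilon$ and $|q_k|\le\Lambda$ almost surely. The ordinary Euler program has value $v_N(0,0)$. We add one assumption.

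(A4) The sets $\{z\mid g(t,\xi,z)\le1\}$ lie in a fixed ball.

**THEOREM 2.** (a) *Assume* (A1)–(A4) *and one of the following:*

1. *$\zeta$ takes exactly $d+1$ values, and $\Lambda_N=0$;*
2. *$\zeta$ takes finitely many values, $\Lambda_N\to\infty$, and $\Lambda_N/\sqrt N\to0$.*

*Then $v_N(\epsilon_N,\Lambda_N)\to v$ whenever $\epsilon_N\downarrow0$ sufficiently slowly. If a strictly feasible recourse function exists, then $v_N(0,\Lambda_N)\to v$.*

(b) *Suppose the support of $\zeta$ has more than $d+1$ points. Then there are a strictly feasible problem satisfying* (A1)–(A4), *with $n=1$ and $v=0$, and an $\epsilon>0$, such that $v_N(\epsilon,0)=+\infty$ for all large $N$.*

Part (b), which includes Gaussian steps, reflects the familiar incompleteness of multinomial markets. The substance is in part (a), where feasibility must hold on every branch, however unlike a Brownian path it is.

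**COUNTEREXAMPLE 1.** Strict feasibility cannot be omitted from the Corollary. Let $d=2$ and $n=3$. Take skew-symmetric matrices $A_1,A_2$ and a unit vector $x_0$ with $[A_1,A_2]x_0\ne0$. Fix this initial state and impose
$$|x|\le1,\qquad\sigma=(A_1x,A_2x),\qquad b=\tfrac12(A_1^2+A_2^2)x.$$
The only feasible state process solves the Stratonovich equation $dx=\sum A_ix\circ d\xi^i$. By the support theorem [13], a continuous version would agree with the ordinary solution at every smooth path. The paths $j^{-1/2}(\cos jt-1,\sin jt)$ tend to zero, but their solutions tend to the flow of a nonzero multiple of $[A_1,A_2]$. This is the classical area effect, and it excludes a continuous version.

**COUNTEREXAMPLE 2.** Convexity cannot be omitted. Let $d=n=1$, $x_0=0$, $|x|\le3$, $|b|\le5$ and $|\sigma|\le1$. Require $|x_1|\ge1$ and $ax_1\ge-\frac12$, where $a$ is $\xi_{1/2}$ truncated to $[-1,1]$. It is strictly feasible to rest until time $\frac12$ and then move with speed $4$ in the direction of $\xi_{1/2}$. A continuous $x_1$ would have to take both signs on the connected space $\Xi$ without vanishing.

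*Remark.* Strict feasibility requires room in every direction of $(x,b,\sigma)$. Systems with prescribed components of drift or volatility are therefore covered only by the assertions that allow a small violation. We do not treat general constraints coupling the states at different times, and we claim no rate of convergence.

## 2. BACKGROUND RESULTS

Throughout this section (A1)–(A3) hold, and $\bar z,c,M,\epsilon$ are as in Theorem 1. To every history we attach a smooth convex set of states, obtained by mixing the states that $\bar z$ produces along nearby histories. We then show that quadratic steps keep the state near these sets, whatever the path does.

The smoothing combines Krylov's shaking of coefficients [8] with the smoothing of support functions in [11]. Proposition 4 is a viability condition of the type found in [2, 12], and quadratic steps against an adversary appear in [7]. The main point is Proposition 5, whose step size is the same for all histories.

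Choose $r\in(0,\frac14]$ so that
$$|g(t,\xi,z)-g(t',\xi',z')|\le\epsilon/2\quad\text{if}\quad\rho\le6r,\ \ |z-z'|\le4Mr,\ \ |z|,|z'|\le3M,\tag{2.1}$$
and likewise for $g_1$. The letter $C$ denotes constants depending only on $n,d,M,r$. Matrices carry the euclidean norm. Put
$$D(t,\xi)=\{z\mid |z|\le2M,\ g(t,\xi,z)\le c+\epsilon/2\}.$$
This set is compact and convex. Every point within $4r$ of it satisfies $|z|\le3M$ and $g(t,\xi,z)\le c+\epsilon$.

Let $\Sigma\subset\Xi\times C([0,1];R^n)$ be the support of the joint law of the noise and the version of $\bar x$ that is continuous in time. For $|w-\xi_t|<2r$ define
$$S(t,\xi,w)=\{\eta\in\Xi\mid\|\eta^t-\xi^t\|<4r,\ |\eta_t-w|<2r\},$$
$$h(t,\xi;w,p)=\sup\{p\cdot y_t\mid(\eta,y)\in\Sigma,\ \eta\in S(t,\xi,w)\}.$$
The set $S$ is open and contains $\xi$. It therefore has positive probability, and $h$ is also the essential supremum of $p\cdot\bar x_t$ on $S$. The function $h$ is lower-semicontinuous in $(w,p)$, sublinear in $p$, and bounded in absolute value by $M|p|$.

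Let $\langle\cdot\rangle$ denote the average over $(e,A)\in R^d\times R^{n\times n}$ with density proportional to $(r^2-|e|^2-|A|^2)_+^8$. For $|w-\xi_t|<r$ put
$$H(t,\xi;w,p)=\langle h(t,\xi;w+e,p+Ap)\rangle.$$
This is the support function of a nonempty compact convex set $K(t,\xi;w)$. That set lies in the ball of radius $(1+r)M$ and depends on $\xi$ only through $\xi^t$. Define
$$\ell(t,\xi;w,x)=\operatorname{dist}(x,K(t,\xi;w)),\qquad\varphi=\tfrac12\ell^2.$$
We call $(t,\xi,x)$ *safe* if $\ell(t,\xi;\xi_t,x)\le r$.

Since $\langle A\rangle=0$, we have $K(0,\xi;0)=\{\bar x_0\}$, so the initial state is safe. At time $1$, all the points $(I+A)^Ty_1$ entering $H$ lie in the closed convex set $\{x\mid |x|\le2M,\ g_1(\xi,x)\le c+\epsilon/2\}$. Hence so does $K(1,\xi;\xi_1)$, and
$$(1,\xi,x)\text{ safe}\quad\Longrightarrow\quad g_1(\xi,x)\le c+\epsilon.\tag{2.2}$$
We omit $\xi$ from the notation when it is fixed. The symbol $\nabla$ refers to $(w,x)$.

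**PROPOSITION 1 (Smoothness).** (a) *Let $\chi$ be Borel with $|\chi(w,p)|\le C|p|$, and put $\tilde\chi(w,p)=\langle\chi(w+e,p+Ap)\rangle$. On an open set where it is defined, $\tilde\chi$ is of class $C^4$ for $p\ne0$. For $r/16\le|p|\le16r$, its derivatives of order at most four are bounded by $C$. If $\chi\ge0$, they are bounded by $C\tilde\chi^{1/2}$.*

(b) *For fixed $t$, the function $\ell$ is Lipschitz in $(w,x)$ with constant $C$. Where $r/8\le\ell\le8r$, the function $\varphi$ is of class $C^3$ with derivatives bounded by $C$, and $|\varphi_x|=\ell$, $\varphi_{xx}\ge0$.*

*Proof.* (a) By rotational invariance, $(e,Ap/|p|)$ has the law of $e$ paired with the first column of $A$. Thus $\tilde\chi=\int\chi(w',p')\kappa\,dw'dp'$, where
$$\kappa=\text{const}\cdot|p|^{-n}\big(r^2-|w'-w|^2-|p'-p|^2/|p|^2\big)_+^{\mu},\qquad\mu=8+\tfrac12(n^2-n).$$
Since $\mu-4\ge\mu/2$, the derivatives of $\kappa$ in $(w,p)$ of order at most four are bounded by $C\kappa^{1/2}$. Differentiate under the integral. For the last assertion, use $\int\chi\kappa^{1/2}\le C(\int\chi^2\kappa)^{1/2}\le C\tilde\chi^{1/2}$.

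(b) By (a) and homogeneity, $|H_w|\le C|p|$, which gives the Lipschitz bound. Also
$$\varphi=\max_p\{p\cdot x-H(t;w,p)-\tfrac12|p|^2\}.\tag{2.3}$$
The maximizer $p$ is $x$ minus its projection on $K$. When nonzero, it solves $x=p+H_p$. With $R=(I+H_{pp})^{-1}$, so that $0\le R\le I$, the implicit function theorem yields
$$\varphi_x=p,\quad\varphi_w=-H_w,\quad\varphi_{xx}=R,\quad\varphi_{xw}=-RH_{pw},\quad\varphi_{ww}=H_{wp}RH_{pw}-H_{ww}.\tag{2.4}$$
The remaining assertions follow. ∎

The next three propositions share a local setting. Fix $\xi$ and an interval $T=[t_0,t_1]$, of positive length at most $r$, on which $|\xi_t-\xi_{t_0}|\le r/8$. Let $|w-\xi_{t_0}|\le r/8$, and write $D=D(t_0,\xi)$.

For $t<t+s$ in $T$, let $B$ be a Brownian motion and put $G=\{\sup_{u\le s}|B_u|\le r/8\}$. Then $P(G^c)\le Cs^4$. Let $\eta\oplus B$ follow $\eta$ until time $t$ and have increments $B$ afterwards. The triangle inequality shows that, for $|w'-\xi_{t_0}|<5r/4$,
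$$\eta\in S(t,\xi,w')\quad\Longrightarrow\quad\eta\oplus B\in S(t+u,\xi,w'+B_u)\ \text{ on }G,\quad0\le u\le s.\tag{2.5}$$

Call $\eta$ *regular*, for the given $t$ and $s$, if the following hold:

- The process $u\mapsto\bar z_{t+u}(\eta\oplus B)$ satisfies (1.1) relative to $B$, starting from $\bar x_t(\eta)$.
- This process satisfies the running constraint in (1.2) along $\eta\oplus B$ almost everywhere.
- Almost surely, $\bar x_{t+s}(\eta\oplus B)=y_{t+s}$ for some $(\eta\oplus B,y)\in\Sigma$.

Almost every $\eta$ is regular. This follows from independence of increments and Fubini's theorem, after approximating the stochastic integrand by step processes.

**PROPOSITION 2 (Continuation).** *Let $y\in K(t;w)$ and $\theta>0$. There is an Itô process $\hat z=(\hat x,\hat b,\hat\sigma)$ on $[0,s]$, driven by $B$, with $|\hat z|\le2M$ and nonrandom $\hat x_0$ within $\theta$ of $y$, such that almost surely on $G$*
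$$\hat x_s\in K(t+s;w+B_s),\qquad\hat z_u\in D\ \text{ for a.e. }u.\tag{2.6}$$
*In particular, $y$ is the first component of a point of $D$.*

*Proof.* Choose regular paths $\eta^j$ such that the pairs $(\eta^j,\bar x_t(\eta^j))$ are dense among the pairs arising from regular paths. For any Borel choice of an index $j=j(e,A)$ with $\eta^j\in S(t,\xi,w+e)$, put
$$\hat z_u=\big\langle(I+A)^T\bar z_{t+u}(\eta^{j}\oplus B)\big\rangle,$$
the matrix acting on each component. This is a sum of Itô processes with absolutely summable matrix weights.

On $G$, the quantity being averaged lies in $D$ for almost every $u$, by (2.5) and (2.1). Also by (2.5), for all $p$,
$$(p+Ap)\cdot\bar x_{t+s}(\eta^j\oplus B)\le h(t+s;w+B_s+e,p+Ap).$$
Averaging gives (2.6). Convex combinations of such processes again satisfy (2.6).

Given $p$, choose the first admissible $j$ for which $(p+Ap)\cdot\bar x_t(\eta^j)$ exceeds $h(t;w+e,p+Ap)$ minus a prescribed positive error. Then $p\cdot\hat x_0$ is at least $H(t;w,p)$ minus that error. Hence the closed convex hull of the available starting points contains $K(t;w)$, which proves the first assertion.

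For the last assertion, take a cluster point of $s^{-1}E\int_0^s\hat z_u\,du$ as $s,\theta\to0$. ∎

The sets $K$ may expand abruptly in time. The next result shows that the first two derivatives of $\varphi$ can change abruptly only at points where $\varphi$ itself drops.

**PROPOSITION 3 (Dependence on Time).** *For all $x$,*
$$\ell(t+s;w,x)\le\ell(t;w,x)+Cs.\tag{2.7}$$
*If both distances lie in $[r/8,8r]$, then at $(w,x)$, for $j=1,2$,*
$$|\nabla^j\varphi(t+s)-\nabla^j\varphi(t)|\le C\big(|\varphi(t+s)-\varphi(t)|+s\big)^{1/2}.\tag{2.8}$$

*Proof.* For regular $\eta$ we have $p\cdot\bar x_t(\eta)\le E\{p\cdot\bar x_{t+s}(\eta\oplus B)\}+Ms|p|$. By (2.5), with $C$ large enough,
$$\chi(w',p):=E\{h(t+s;w'+B_s,p)1_G\}-h(t;w',p)+Cs|p|\ge0.$$
Put $\Delta=H(t+s)-H(t)$. By symmetry $E\{B_s1_G\}=0$. Taylor's formula and the four bounded derivatives of $H$ therefore show that $\tilde\chi-\Delta$ and its first two derivatives are bounded by $Cs$, for $p$ in the annulus of Proposition 1.

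It follows by homogeneity that $\Delta\ge-Cs|p|$, which gives (2.7). It also follows from Proposition 1(a) that
$$|D^j\Delta|\le C(|\Delta|+s)^{1/2},\qquad j=1,2,\tag{2.9}$$
where $D^j$ denotes derivatives in $(w,p)$.

Let $p$ and $p'$ be the maximizers in (2.3) at times $t$ and $t+s$. Strong concavity gives
$$\Delta(w,p')+\tfrac12|p-p'|^2\le\varphi(t)-\varphi(t+s).$$
Thus $|\Delta(w,p')|$ and $|p-p'|^2$ are at most $C(|\varphi(t+s)-\varphi(t)|+s)$. Now (2.8) follows from (2.9) and (2.4). ∎

Let $J(\sigma)$ be the map $y\mapsto(y,\sigma y)$, and put
$$L^{b,\sigma}\varphi=b\cdot\varphi_x+\tfrac12\operatorname{tr}\big(J(\sigma)^T\nabla^2\varphi\,J(\sigma)\big).$$
This is convex in $(b,\sigma)$, since $\varphi_{xx}\ge0$.

**PROPOSITION 4 (Tangency).** *Suppose $\varphi(\cdot\,;w,x)$ is differentiable at $t\in(t_0,t_1)$, and $r/4\le\ell(t;w,x)\le2r$. Let $y$ be the projection of $x$ on $K(t;w)$. Then there is $(b,\sigma)$ with $(y,b,\sigma)\in D$ such that, at $(t;w,x)$,*
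$$\varphi_w+\sigma^T\varphi_x=0,\qquad\partial_t\varphi+L^{b,\sigma}\varphi\le0.$$

*Proof.* Apply Proposition 2 with $\theta=s^2$, and put
$$V=(B_s,\hat x_s-\hat x_0),\qquad(y^s,b^s,\sigma^s)=s^{-1}E\int_0^s\hat z_u\,du.$$
Then $E|V|^k=O(s^{k/2})$ for each $k\ge1$. Along a sequence $s\downarrow0$, the averages converge to a point $(y,b,\sigma)\in D$. By (2.8), the first two derivatives of $\varphi(t+s)$ at $(w,x)$ converge to those of $\varphi(t)$.

On $G$, (2.6) gives
$$\ell(t+s;(w,x)+V)\le|x-\hat x_0|\le\ell(t;w,x)+s^2.$$
Put $Y=\nabla\varphi(t+s;w,x)\cdot V$. Off an event of probability $O(s^4)$, the event $G$ occurs and $|V|$ is small enough for Proposition 1(b) to apply along the segment. There Taylor's formula gives
$$\varphi(t+s)-\varphi(t)+Y+\tfrac12\nabla^2\varphi(t+s)[V,V]\le C|V|^3+Cs^2.\tag{2.10}$$
Take expectations. By the Itô isometry and the convexity of $L^{b,\sigma}\varphi$,
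$$\varphi(t+s)-\varphi(t)+sL^{b^s,\sigma^s}\varphi(t+s)\le O(s^{3/2}).$$
Dividing by $s$ proves the asserted inequality.

Since $\varphi(t+s)-\varphi(t)=O(s)$, (2.10) also gives $EY^+=O(s)$. As $EY=O(s)$, we obtain $E|Y|=O(s)$. Consequently
$$|E\{YB_s\}|\le(E|Y|)^{1/2}(E\{|Y||B_s|^2\})^{1/2}=O(s^{5/4}).$$
On the other hand,
$$E\{YB_s\}=s\big(\varphi_w+(\sigma^s)^T\varphi_x\big)(t+s)+O(s^{3/2}).$$
This proves the asserted equality. ∎

Call $(t',\xi')$ a *$\delta$-continuation* of $(t,\xi)$ if $t<t'\le\min\{1,t+\delta\}$, $\xi'^t=\xi^t$, and $|\xi'_u-\xi_t|\le\delta$ on $[t,t']$.

**PROPOSITION 5 (One Step).** *There are $\delta,\Lambda>0$, depending only on $n,d,M,r$, with the following property. For every safe $(t,\xi,x)$ with $t<1$ there is $(b,\sigma,q)$ such that*
$$|(x,b,\sigma)|\le3M,\qquad g(t,\xi,x,b,\sigma)\le c+\epsilon,\qquad|q|\le\Lambda,\tag{2.11}$$
*and, for every $\delta$-continuation,*
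$$\big(t',\ \xi',\ x+\psi^{b,\sigma,q}(t'-t,\xi'_{t'}-\xi_t)\big)\quad\text{is safe.}\tag{2.12}$$
*If $\ell(t,\xi;\xi_t,x)\le r/2$, then* (2.12) *holds whenever $|(b,\sigma)|\le2M$ and $q=0$.*

*Proof.* Put $w=\xi_t$ and
$$U=\{(b,\sigma)\mid(x^\circ,b,\sigma)\in D(t,\xi)\text{ for some }x^\circ\text{ with }|x^\circ-x|\le3r\}.$$
This set is compact. It is nonempty by Proposition 2, applied to the stopped path. Any $(b,\sigma)$ within $r$ of $U$ satisfies the first two conditions of (2.11).

We shall choose $\alpha\le1$, then $\theta$, then $\delta$, each small in terms of $n,d,M,r$ and its predecessors. For a $\delta$-continuation write
$$s=t'-t,\qquad y=\xi'_{t'}-w,\qquad w'=w+y,\qquad x'=x+\psi(s,y).$$
All coefficients used below are bounded by $C$, so $|(w',x')-(w,x)|\le C\delta$. The local setting applies to $\xi'$ on $[t,t']$, and at time $t$ the functions $\ell,\varphi$ are those of $\xi$.

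If $\ell(t;w,x)\le r/2$, then (2.7) and the Lipschitz bound give $\ell(t';w',x')\le r/2+C\delta\le r$. This proves the last assertion, and any member of $U$ will serve.

Suppose now that $r/2<\ell(t;w,x)\le r$. With all derivatives taken at $(t;w,x)$, define
$$m=\min\{L^{b,\sigma}\varphi\mid(b,\sigma)\in U,\ |\varphi_w+\sigma^T\varphi_x|\le\alpha\},\tag{2.13}$$
with $m=+\infty$ if the set is empty. We claim that
$$\varphi(t';w',x')-\varphi(t;w',x')\le\max\{-\theta/2,\ -(m-\alpha)s\}.\tag{2.14}$$

By (2.7), $u\mapsto\varphi(u;w',x')-Cu$ is nonincreasing on $[t,t']$. If $\varphi(u;w',x')<\varphi(t;w',x')-\theta$ for some $u$, the left side of (2.14) is at most $-\theta+C\delta\le-\theta/2$.

Otherwise $\ell(u;w',x')$ stays in $[r/4,2r]$. By (2.8), the first two derivatives of $\varphi$ at $(u;w',x')$ then stay within $C\sqrt\theta$ of those at $(t;w,x)$. For almost every $u$, Proposition 4 supplies a pair $(b,\sigma)$ at $(u;w',x')$. When $\theta$ is small, this pair is admissible in (2.13) and gives $\partial_u\varphi(u;w',x')\le-m+\alpha$. In particular $m$ is finite. The increment of a nonincreasing function is at most the integral of its derivative, so (2.14) follows.

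If $m=+\infty$, take any member of $U$ and $q=0$. By (2.14),
$$\varphi(t';w',x')\le\varphi(t;w,x)+C\delta-\theta/2\le\varphi(t;w,x).$$

If $m$ is finite, then $|m|\le C$. Let $(b^\circ,\sigma^\circ)$ attain it, and put
$$\nu=\varphi_x/|\varphi_x|^2,\qquad\sigma=\sigma^\circ-\nu(\varphi_w+\sigma^{\circ T}\varphi_x)^T,$$
$$Q=J(\sigma)^T\nabla^2\varphi\,J(\sigma),\qquad m'=L^{b^\circ,\sigma}\varphi.$$
Then $\varphi_w+\sigma^T\varphi_x=0$ and $|\sigma-\sigma^\circ|+|m'-m|\le C\alpha$. Take
$$\psi(s,y)=b^\circ s+\sigma y-\nu\big\{\tfrac12Q[y,y]-\tfrac12s\operatorname{tr}Q+\alpha|y|^2+(m'-m+2\alpha)s\big\}.$$
This has the form (1.3), with $q=-\nu(\frac12Q+\alpha I)$ and $|b-b^\circ|\le C\alpha$. Hence (2.11) holds for small $\alpha$. By construction,
$$\varphi_w\cdot y+\varphi_x\cdot\psi=(m-2\alpha)s-\tfrac12Q[y,y]-\alpha|y|^2.$$
Since $(y,\psi)=J(\sigma)y+O(s+|y|^2)$, Taylor's formula at the fixed time $t$ yields
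$$\varphi(t;w',x')-\varphi(t;w,x)\le(m-2\alpha)s-\alpha|y|^2+C\delta(s+|y|^2)\le(m-\alpha)s.$$
Adding (2.14), we obtain $\varphi(t';w',x')\le\varphi(t;w,x)$, which is (2.12). ∎

A *$\delta$-polygon* is a list of vertices $(t_k,w_k)$, $0\le k\le m$, with $0=t_0<\dots<t_m=1$, $w_0=0$, and steps of size at most $\delta$ in both time and space. We write $\hat\xi$ for its linear interpolation.

**PROPOSITION 6 (A Rule for Polygons).** *There are a Borel set $\Gamma\subset\Xi$ with $P(\Gamma)>1-\epsilon$ and a rule which assigns to each $\delta$-polygon vectors $z_k=(x_k,b_k,\sigma_k)$ and $q_k$ for $k<m$, and $x_m$, with the following properties.*

(a) *The quantities with index $k$ depend only on the vertices up to $k$. Moreover $x_0=\bar x_0$ and*
$$x_{k+1}=x_k+\psi^{b_k,\sigma_k,q_k}(t_{k+1}-t_k,w_{k+1}-w_k).$$

(b) *Condition* (2.11) *holds at each $(t_k,\hat\xi)$ with $k<m$. Also $|x_m|\le3M$ and $g_1(\hat\xi,x_m)\le c+\epsilon$.*

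(c) *Along any sequence of polygons whose mesh tends to zero and which converge uniformly to some $\xi\in\Gamma$,*
$$\limsup\Big\{|x_m-\bar x_1(\xi)|+\sum_{k<m}\int_{t_k}^{t_{k+1}}|z_k-\bar z_t(\xi)|\,dt\Big\}\le\epsilon.$$

*Proof.* We first approximate $\bar u=(\bar b,\bar\sigma)$ in probability. Here $\bar x$ denotes the version continuous in time.

Letting $t\downarrow0$ in (1.2), we find $u^*$ with $|u^*|\le M$ and $g(0,0,\bar x_0,u^*)\le c$. Extend $\bar u$ by $u^*$ to negative times, and average it over $[t-a,t]$. As $a\downarrow0$, the averages $u^a$ converge to $\bar u$ in $L^2$. By convexity and (A3),
$$\limsup_{a\downarrow0}\ \sup_t g(t,\xi,\bar x_t,u^a_t)\le c\quad\text{a.s.}$$

Fix a small $a$. Before averaging, replace $\bar u$ on $[0,1]$ by a continuous nonanticipative function, bounded by $M$ and close to it in $L^2$. The resulting average $u^\circ=(b^\circ,\sigma^\circ)$ is continuous, nonanticipative, bounded by $M$, and Lipschitz in $t$ uniformly in $\xi$. It is close to $u^a$ in probability, uniformly in $t$.

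Define $x^\circ$ by (1.1) with $x^\circ_0=\bar x_0$, integrating by parts along each path, and put $z^\circ=(x^\circ,u^\circ)$. By Doob's inequality, the choices can be made so that, on a set $\Gamma$ with $P(\Gamma)>1-\epsilon$, we have $(\xi,\bar x(\xi))\in\Sigma$ and
$$\sup_t|x^\circ_t-\bar x_t|<\frac r4,\qquad\sup_t g(t,\xi,z^\circ_t)<c+\epsilon,\qquad|x^\circ_1-\bar x_1|+\int_0^1|z^\circ_t-\bar z_t|\,dt<\epsilon.\tag{2.15}$$

The rule is as follows. At vertex $k$, use $u^\circ_{t_k}(\hat\xi)$ and $q_k=0$ if
$$\ell(t_k,\hat\xi;w_k,x_k)\le r/2\quad\text{and}\quad g(t_k,\hat\xi,x_k,u^\circ_{t_k}(\hat\xi))\le c+\epsilon.\tag{2.16}$$
Otherwise use a triple from Proposition 5, fixed in advance for each stopped history and safe state. All states are safe by induction, so (a) and (b) hold, in view of (2.2).

For (c), let $\tilde x_k$ be the states obtained by always using the first alternative. The step functions with values $\sigma^\circ_{t_k}(\hat\xi)$ have uniformly bounded variation and converge uniformly to $\sigma^\circ(\xi)$. Summation by parts therefore gives $\max_k|\tilde x_k-x^\circ_{t_k}(\xi)|\to0$.

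Once $\|\hat\xi-\xi\|<r$, we have $\xi\in S(t_k,\hat\xi,w_k+e)$ for all $|e|\le r$. Since $\langle A\rangle=0$, this implies $\bar x_{t_k}(\xi)\in K(t_k,\hat\xi;w_k)$. By (2.15), the states $\tilde x_k$ eventually pass both tests (2.16) at every vertex. Then $x_k=\tilde x_k$, and (c) follows from (2.15). ∎

## 3. DEDUCTION OF THE MAIN RESULTS

*Proof of Theorem 1.* Apply Proposition 6 with a small $\epsilon'$ in place of $\epsilon$. We observe the path at successive exit times, a device used in [5], round the observations, and apply the rule. Averaging over the thresholds and the rounding will restore continuity.

Let $\lambda>0$ be a small rational number and put $\lambda_k=2^{-k}\lambda$. A *seed* $\omega$ consists of independent variables $\theta_k$, uniform on $[\frac12,1]$, and $\pi_k$, uniform on $[0,1]^d$, for $k\ge1$. Extend $\xi$ as a constant after time $1$. Put $\tau_0=0$ and
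$$\tau_k=\min\{t>\tau_{k-1}\mid t-\tau_{k-1}+|\xi_t-\xi_{\tau_{k-1}}|=\lambda\theta_k\}.$$
Since $\xi$ is uniformly continuous, there is a first index $m$ with $\tau_m\ge1$.

For $1\le k<m$, let $t_k$ be the first rational, in a fixed enumeration, lying in the open interval
$$(\max\{\tau_{k-1},\tau_k-\lambda_k\},\ \tau_k),\tag{3.1}$$
and put $w_k=\lambda_k\lfloor\xi_{\tau_k}/\lambda_k+\pi_k\rfloor$, the integer part taken coordinatewise. Add the vertices $(0,0)$ and $(1,\xi_1)$.

The times $t_k$ and $\tau_k$ interlace. Hence this polygon has steps at most $C\lambda$ and satisfies $\|\hat\xi-\xi\|\le C\lambda$. For small $\lambda$ the rule applies to it. Write $\psi_k$ for the resulting polynomials.

For $t\in[0,1]$ with $\tau_k\le t<\tau_{k+1}$, taking $k=m-1$ when $t=1$, define
$$x^\omega_t=x^\omega_{\tau_k}+\psi_k(t-\tau_k,\xi_t-\xi_{\tau_k}),\qquad b^\omega_t=b_k,\qquad\sigma^\omega_t=\sigma_k+2q_k[\xi_t-\xi_{\tau_k},\,\cdot\,].\tag{3.2}$$
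Here $x^\omega_0=\bar x_0$, and the pieces of $x^\omega$ are joined continuously.

**LEMMA 1.** *For every seed, $z^\omega$ is a recourse function. For small $\lambda$, independently of $\omega$, it is bounded by $4M$ and satisfies* (1.2) *at level $c+2\epsilon'$ for every $t$ and $\xi$.*

*Proof.* The $\tau_k$ are stopping times. The coefficients of $\psi_k$ depend on vertices that are known at time $\tau_k$ and take countably many values. Thus $z^\omega_t(\xi)$ is nonanticipative and jointly Borel in $(\omega,t,\xi)$. Itô's formula applied to (1.3) gives (1.1).

The polynomials $\psi_k$ are uniformly Lipschitz on the unit ball, and the rounding errors sum to at most $C\lambda$. Hence $|x^\omega_{\tau_k}-x_k|\le C\lambda$ for $k<m$, however large $m$ is. On the $k$th interval we therefore have
$$|z^\omega_t-z_k|\le C\lambda,\qquad\rho((t,\xi),(t_k,\hat\xi))\le C\lambda,\tag{3.3}$$
and also $|x^\omega_1-x_m|\le C\lambda$. Now use Proposition 6(b) and (A3). ∎

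**LEMMA 2.** *Fix $(t,\xi)$. For almost every seed, $z^\omega$ is continuous at $(t,\xi)$.*

*Proof.* Given $\theta_1,\dots,\theta_{k-1}$, the time $\tau_k(\xi)$ is a strictly increasing function of $\theta_k$. Almost surely, therefore, it is irrational and different from $t$, and $\theta_k$ is a continuity point of that function.

At such a point, the expression defining $\tau_k$ is below $\lambda\theta_k$ before $\tau_k$ and exceeds it at times arbitrarily soon afterwards. By induction on $k$, each $\tau_k$ is then continuous at $\xi$.

The endpoints of (3.1) are thus continuous at $\xi$. They are irrational, except that for $k=1$ the left endpoint may vanish identically near $\xi$. So $m$ and the $t_k$ are constant near $\xi$.

Almost surely, no coordinate of $\xi_{\tau_k}/\lambda_k+\pi_k$ is an integer. The $w_k$ with $k<m$ are then constant near $\xi$ as well, and so are the polynomials $\psi_k$. Continuity is now evident from (3.2). ∎

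*Completion of the Proof of Theorem 1.* Let $z$ be the average of $z^\omega$ over the seeds. It is continuous at every point, by Lemma 2 and dominated convergence. It is nonanticipative, and it satisfies (1.1) by the stochastic Fubini theorem. By convexity, it inherits the bounds of Lemma 1 on every path.

The index of the current interval is the same for the partitions $(\tau_k)$ and $(t_k)$, except on a set of times of length at most $\lambda$. Proposition 6(c), (3.3) and Fatou's lemma therefore give
$$\limsup_{\lambda\downarrow0}E\Big\{|x_1-\bar x_1|+\int_0^1|z_t-\bar z_t|\,dt\Big\}\le\epsilon'+10M\epsilon'.$$
Choose $\epsilon'$, and then $\lambda$, small enough. ∎

*Proof of the Corollary.* By (A2), $F$ is continuous along uniformly bounded sequences for which $z$, $x_0$ and $x_1$ converge in measure. Mixing a feasible recourse function with a small proportion of a strictly feasible one shows that
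$$v=\inf\{F(\bar z)\mid\bar z\text{ strictly feasible}\}.\tag{3.4}$$
If $\bar z$ has level $c<0$, apply Theorem 1 with $\epsilon<-c$ and let $\epsilon\downarrow0$. ∎

*Proof of Theorem 2.* We prove part (a) by two lemmas, under either of its hypotheses. By the theorems of Donsker and Skorokhod, we may realize all the walks on one probability space so that $\xi^N\to W$ uniformly almost surely, where $W$ is a Brownian motion. For an $N$-stage policy, write $z^N_t=z_{\lfloor Nt\rfloor}$ for $t<1$, and $x^N_1=x_N$.

**LEMMA 3.** *If $\bar z$ has level $c$ and $\bar x_0\in X_0$, there are $N$-stage policies with $|q_k|\le\Lambda_N$ which satisfy the constraints at level $c+o(1)$ and whose costs converge to $F(\bar z)$.*

*Proof.* Fix $\epsilon>0$. For large $N$, each of the finitely many branches is a $\delta$-polygon, and Proposition 6 gives a policy of level $c+\epsilon$. In case 2 it is admissible as soon as $\Lambda_N\ge\Lambda$.

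In case 1, the $d+1$ values of $\zeta$ are affinely independent, because the covariance is nonsingular. Every function of $\zeta$ with mean zero is therefore linear. In particular,
$$q[\zeta,\zeta]-\operatorname{tr}q=R(q)\zeta,$$
where the matrix $R(q)$ depends linearly on $q$. Replace $(\sigma_k,q_k)$ by $(\sigma_k+R(q_k)/\sqrt N,\ 0)$. This leaves the states in (1.4) unchanged, and for large $N$ the level is at most $c+2\epsilon$.

In both cases the policies are eventually bounded by $4M$, and Proposition 6(c) gives
$$\limsup_N E\Big\{|x^N_1-\bar x_1(W)|+\int_0^1|z^N_t-\bar z_t(W)|\,dt\Big\}\le(1+10M)\epsilon.$$
Let $\epsilon$ tend to zero slowly with $N$, and use (A2). ∎

**LEMMA 4.** *If $0\le\epsilon_N\to0$, then $\liminf v_N(\epsilon_N,\Lambda_N)\ge v$.*

*Proof.* We may assume that the lower limit is not $+\infty$. Along a subsequence, choose admissible policies whose costs converge to it. By (A4) and (1.4), $z^N$ and $x^N_1$ are uniformly bounded. Passing to a further subsequence, let $x^N_0\to x_0\in X_0$, and let $(z^N,x^N_1)$ converge weakly in $L^2$. Denote by $(z,X)$ the conditional expectation of the weak limit given $W$.

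For a step function $\gamma:[0,1]\to R^d$ with rational values and jump times, put
$$\mathcal E^N_t=\prod_{j<\lfloor Nt\rfloor}\Big(1+\frac{i\gamma(j/N)\cdot\zeta_{j+1}}{\sqrt N}\Big),\qquad\mathcal E_t=\exp\Big(i\int_0^t\gamma\cdot dW+\frac12\int_0^t|\gamma|^2ds\Big).$$
These martingales are bounded uniformly in $N$. Expansion of the logarithm and the law of large numbers give $\mathcal E^N_t\to\mathcal E_t$ in probability. The countably many variables $\mathcal E_1$ span a dense subspace of the square-integrable functions of $W$.

From $E\{z^N_t\mathcal E^N_1\}=E\{z^N_t\mathcal E^N_t\}$ we obtain $E\{z_t\mathcal E_1\}=E\{z_t\mathcal E_t\}$ for almost every $t$. Hence $z$ has a nonanticipative version. Next, (1.4) gives, uniformly in $t$,
$$E\{x^N_t\mathcal E^N_1\}=x^N_0+\int_0^tE\{(b^N_s+i\sigma^N_s\gamma(s))\mathcal E^N_s\}\,ds+o(1),$$
the total contribution of the $q_k$ being $O(\Lambda_N/\sqrt N)$. The right side tends to $E\{\tilde x_t\mathcal E_1\}$, where
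$$\tilde x_t=x_0+\int_0^tb\,ds+\int_0^t\sigma\,dW.$$
Thus $x_t=\tilde x_t$ for almost every $t$, and $X=\tilde x_1$. So $z$ is a version of a recourse function with terminal state $X$.

By (A2), replacing $(\lfloor Nt\rfloor/N,\xi^N)$ by $(t,W)$ changes the expected integrals of $f,f_1,g^+,g_1^+$ by $o(1)$. These integrands are convex. Their integrals are therefore weakly lower-semicontinuous, and are not increased by conditioning on $W$. It follows that $z$ is feasible and that $F(z)$ is at most the limit of the costs. ∎

*Completion of the Proof of Theorem 2.* Lemma 3 with $c=0$ gives $\limsup v_N(\epsilon,\Lambda_N)\le v$ for every $\epsilon>0$. A diagonal argument and Lemma 4 prove the first assertion of (a). Under strict feasibility, Lemma 3 with $c<0$ and (3.4) give $\limsup v_N(0,\Lambda_N)\le v$, and Lemma 4 again finishes the proof.

For (b), observe that some product $\zeta^i\zeta^j$ is not almost surely an affine function of $\zeta$. Otherwise every polynomial would be affine on the support. This is impossible, because polynomials can take arbitrary values at $d+2$ points.

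By the Hahn–Banach theorem in $L^1$, there is a function $\chi$ of $\zeta$ with
$$|\chi|\le\tfrac12,\qquad E\chi=0,\qquad E\{\chi\zeta\}=0,\qquad E\{\chi\zeta^i\zeta^j\}\ne0.$$
Let $E'$ refer to independent steps with density $1+\chi$. These have mean zero and covariance $V\ne I$. Choose $k\in R^d$ with $k\cdot Vk\ne|k|^2$. By the central limit theorem, we can choose the sign in $\Phi(w)=\pm\cos(k\cdot w)$ so that
$$\lim_N E'\Phi(\xi^N_1)=E\Phi(W_1)+4a,\qquad0<a\le\tfrac14.$$

Take $n=1$, $f=f_1=0$, $X_0=\{E\Phi(W_1)+a\}$, and
$$g=\max\{|x|-3,\ |b|-a,\ |\sigma|-|k|-1\},\qquad g_1=\Phi(\xi_1)-x.$$
Assumptions (A1)–(A4) hold. The martingale $x_t=a+E\{\Phi(\xi_1)\mid\xi^t\}$ has $b=0$ and $|\sigma|\le|k|$. It is therefore strictly feasible, and $v=0$.

Suppose an $N$-stage policy is admissible with $\epsilon=a/2$ and $\Lambda=0$. Its constraints also hold under the equivalent law defining $E'$. Hence
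$$E'\Phi(\xi^N_1)\le E'x_N+\tfrac a2\le x_0+2a=E\Phi(W_1)+3a.$$
This is false for large $N$, so $v_N(a/2,0)=+\infty$. ∎
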